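\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\usepackage[shortlabels]{enumitem}

\def\M{\mathcal{M}}
\def\gW{\mathcal{W}}
\def\gX{\mathcal{X}}
\def\gN{\mathcal{N}}
\def\gE{\mathcal{E}}
\def\gS{\mathcal{S}}
\def\sR{\mathbb{R}}
\def\sH{\mathbb{H}}
\def\sT{\mathbb{T}}
\def\sE{\mathbb{E}}
\def\sP{\mathbb{P}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bt{\mathbf{t}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Minimax rates for differentially private\\ nonconvex Riemannian optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

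\begin{document}
\maketitle

\begin{abstract}
We study how small an $(\epsilon,\delta)$-differentially private algorithm can make the gradient of a smooth nonconvex empirical risk with $n$ samples on a $d$-dimensional Riemannian manifold. Let $\alpha=\sqrt{d\log(1/\delta)}/(n\epsilon)$. Han, Mishra, Jawanpuria and Gao obtained an expected squared gradient norm of $O(\alpha)$. We improve this to $O(\alpha^{4/3})$ on every complete manifold. Our main result is that the new rate is optimal up to an absolute constant when $d\ge\sqrt{n\epsilon\log(1/\delta)}$, $\delta\le n^{-2}$ and $\alpha$ is below a constant. The lower bound holds on a product of hyperbolic planes and lines. It applies to all private algorithms, whatever their running time or access to the data. The proof builds a loss whose local minima disclose many private parameters and whose saddle points disclose a hidden fixed point. Restarting the algorithm also gives curvature-free guarantees for smooth geodesic (strongly) convex and Polyak--\L{}ojasiewicz objectives.
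\end{abstract}

\section{Introduction}

A model fitted to personal data can disclose that data, and differential privacy \cite{dwork} is the standard way to limit such disclosure. Its cost in empirical risk minimization (ERM) is well understood for convex Euclidean problems \cite{bassily}. With $n$ samples, $d$ parameters and privacy level $(\epsilon,\delta)$, the cost is governed by
\[
\alpha:=\frac{\sqrt{d\ell}}{n\epsilon},\qquad \ell:=\log(1/\delta).
\]

For smooth nonconvex losses the usual goal is a point with a small gradient, and much less is known. In the Euclidean space, perturbing the gradients gives a squared gradient norm of order $\alpha$ \cite{wang}. Perturbing differences of gradients improves this to order $\alpha^{4/3}$ \cite{arora,tran,murata}. A warm start helps further when $d<n\epsilon$ and a bounded set containing a near-minimizer is available \cite{lowy}. The best published lower bound that we know of is $\Omega(\alpha^2)$, and it already holds for convex losses \cite{arora}. Closing this gap is posed as a problem in \cite{arora,lowy}.

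We consider the question for ERM on a complete $d$-dimensional Riemannian manifold $\M$,
\begin{equation}\label{eq:erm}
\min_{w\in\M}\Big\{F(w)=\frac1n\sum_{i=1}^n f(w;z_i)\Big\}.
\end{equation}
Han, Mishra, Jawanpuria and Gao \cite{han} gave a general private method for \eqref{eq:erm}, based on Gaussian noise in tangent spaces. Their most general guarantee \cite[Theorem 5]{han} requires neither convexity nor a curvature bound, and gives $\sE\|\grad F(w^{\rm priv})\|^2=O(\alpha)$. Later work treats fast noise sampling and variance reduction \cite{utpala}, federated learning \cite{huang,pautrel} and local privacy \cite{chang}. We are not aware of a better exponent for \eqref{eq:erm} on general manifolds, or of a lower bound that identifies the correct one.

\paragraph{Contributions.}
We determine the optimal form of this guarantee when the dimension is at least of order $\sqrt{n\epsilon\ell}$. First, we show that a private recursive momentum method achieves $O(\alpha^{4/3})$ on every complete manifold, with no additional logarithmic factor (Theorem~\ref{thm:upper}). This part carries the Euclidean ideas of \cite{arora,tran} over to manifolds. Second, and this is the main contribution, we prove a matching lower bound for all $(\epsilon,\delta)$-differentially private algorithms (Theorem~\ref{thm:lower}). The bounds agree in $n,d,\epsilon,\delta$, the Lipschitz and smoothness constants, and the initial suboptimality. Finally, for smooth losses, restarting the method removes the curvature and $\log n$ factors from the other three guarantees of \cite{han} (Corollary~\ref{cor:restart}). Table~\ref{tab:main} collects the rates.

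\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Utility under $(\epsilon,\delta)$-differential privacy for small $\alpha$, with the constants of the function class held fixed. Here $\varsigma\ge1$ is the curvature constant of \cite{han}. The last column bounds the expected squared gradient norm, and its lower bound is for $d\ge\sqrt{n\epsilon\ell}$. The other columns bound the expected excess risk when the iterates stay in the domain of the assumption. Our entries assume smooth losses, which the first two entries of \cite{han} do not.}
\label{tab:main}
\begin{tabular}{@{}lcccc@{}}
\toprule
& Geodesic convex & Strongly convex & PL condition & General nonconvex\\
\midrule
Han et al.\ \cite{han} & $O(\sqrt\varsigma\,\alpha)$ & $O(\varsigma\alpha^2)$ & $O(\alpha^2\log n)$ & $O(\alpha)$\\
This paper & $O(\alpha)$ & $O(\alpha^2)$ & $O(\alpha^2)$ & $\Theta(\alpha^{4/3})$\\
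\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related work}\label{sec:prelim}

Throughout, $0<\epsilon\le1\le\ell$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\paragraph{Riemannian geometry.}
We write $\|\cdot\|$ for the Riemannian norm, $\grad$ for the gradient and $\Exp_w$ for the exponential map; see \cite{boumal}. Completeness ensures that $\Exp_w$ is defined on the whole tangent space $T_w\M$. Parallel transport along a geodesic is a linear isometry between tangent spaces. As in \cite{han}, $\gN_w(0,\sigma^2)$ is the law of a tangent vector whose coordinates in an orthonormal basis of $T_w\M$ are independent $\gN(0,\sigma^2)$ variables.

\paragraph{Function classes on Riemannian manifolds.}
A differentiable function $f$ is \emph{$L_0$-Lipschitz} if $\|\grad f\|\le L_0$. It is \emph{$L_1$-smooth} if
\[
\|\grad f(\Exp_w\xi)-\Gamma\grad f(w)\|\le L_1\|\xi\|\qquad\text{for all }w\in\M,\ \xi\in T_w\M,
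\]
where $\Gamma$ is parallel transport along $t\mapsto\Exp_w(t\xi)$. Integrating gives
\begin{equation}\label{eq:smooth}
|f(\Exp_w\xi)-f(w)-\langle\grad f(w),\xi\rangle|\le\tfrac{L_1}{2}\|\xi\|^2,
\end{equation}
which is the definition used in \cite{han}. For $C^2$ functions, both conditions say that the Hessian has operator norm at most $L_1$ \cite[Chapter 10]{boumal}. We assume that every $f(\cdot;z)$ is $L_0$-Lipschitz and $L_1$-smooth. We write $\gE(w)=F(w)-\inf_\M F$ for the excess risk.

\paragraph{Differential privacy.}
A mechanism $\mathcal R$ is \emph{$(\epsilon,\delta)$-differentially private} if $\sP(\mathcal R(D)\in O)\le e^\epsilon\sP(\mathcal R(D')\in O)+\delta$ for all measurable $O$ and all datasets $D,D'$ that differ in one sample. If they differ in at most $k$ samples, iterating this inequality gives
\begin{equation}\label{eq:group}
\sP(\mathcal R(D)\in O)\le e^{k\epsilon}\,\sP(\mathcal R(D')\in O)+ke^{k\epsilon}\delta.
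\end{equation}
We use three facts about $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) \cite{bun}. Adding $\gN(0,\sigma^2I)$ to a query of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition and are preserved by post-processing. Lastly, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ell},\delta)$-differential privacy.

\paragraph{Lower bound techniques.}
Our proof draws on several known ideas. Its statistical part is a fingerprinting argument \cite{buv} in the score form of \cite{cai}, with the factor $\log(1/\delta)$ obtained through group privacy as in \cite{steinke}. The exponential growth of hyperbolic space was used for oracle lower bounds in \cite{hamilton,criscitiello}. Hiding a fixed point at the end of a path is due to Hirsch, Papadimitriou and Vavasis \cite{hpv}, and doing so in the Euclidean norm by means of a code is due to Rubinstein \cite{rubinstein}. We pair the resulting map with a multiplier and a quadratic term whose weight takes both signs. That idea comes from hardness reductions for min-max optimization \cite{dsz}, in particular the one of Bernasconi and Castiglioni \cite{bernasconi}. All the versions needed here are proved in the appendix.

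\section{Differentially private Riemannian recursive momentum}\label{sec:upper}

Algorithm~\ref{alg:main} is a normalized and noisy form of recursive momentum \cite{storm,hangao}. A short step changes each sample's gradient only a little. The privacy cost therefore depends on the length $\Lambda$ of the path, and not on the number of steps. Proofs omitted from this section are in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{Differentially private Riemannian recursive momentum}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset, starting point $w_0$, constants $L_0,L_1$, privacy budget $\rho$, path length $\Lambda$.
\STATE Set $\alpha_\rho=\frac{\sqrt d}{n\sqrt\rho}$, \ $T=\big\lceil\frac{L_1\Lambda}{L_0\min\{1,\alpha_\rho\}}\big\rceil$, \ $\eta=\frac\Lambda T$, \ $a=\frac{L_1\eta}{L_0}$, \ $\sigma^2=\frac{2L_0^2}{n^2\rho}\big(1+\frac{4L_1\Lambda}{L_0}\big)$.
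\STATE Set $v_0=\grad F(w_0)+\xi_0$, where $\xi_0\sim\gN_{w_0}(0,\sigma^2)$.
\FOR{$t=1,\ldots,T-1$}
\STATE Set $w_t=\Exp_{w_{t-1}}(-\eta v_{t-1}/\|v_{t-1}\|)$, and let $\Gamma_t$ be parallel transport along this step.
\STATE Set $v_t=\grad F(w_t)+(1-a)\Gamma_t\big(v_{t-1}-\grad F(w_{t-1})\big)+\xi_t$, where $\xi_t\sim\gN_{w_t}(0,a(2-a)\sigma^2)$.
\ENDFOR
\STATE \textbf{Output:} $w^{\rm priv}=w_{\hat t}$, with $\hat t$ uniform among the $\lceil T/2\rceil$ indices of smallest $\|v_t\|$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg:main} is $\rho$-zCDP. For $\rho=\epsilon^2/(9\ell)$ it is $(\epsilon,\delta)$-differentially private.
\end{theorem}
\begin{proof}
Express all vectors in an orthonormal frame transported along the path. The query defining $v_0$ has sensitivity at most $2L_0/n$. Given $v_0,\ldots,v_{t-1}$, the data enter $v_t$ through the average of the vectors $\grad f(w_t;z_i)-(1-a)\Gamma_t\grad f(w_{t-1};z_i)$. Each has norm at most $aL_0+L_1\eta=2aL_0$, so the sensitivity is at most $4aL_0/n$. Since $a\le1$, the noise variance is at least $a\sigma^2$. The total zCDP parameter is thus at most $2L_0^2(1+4aT)/(n\sigma)^2=\rho$. The output is a post-processing of the $v_t$, and the stated $\rho$ satisfies $\rho+2\sqrt{\rho\ell}\le\epsilon$.
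\end{proof}

\subsection{Convergence guarantees}

\begin{lemma}[One run]\label{lem:run}
The output of Algorithm~\ref{alg:main} satisfies $\|\grad F(w^{\rm priv})\|\le2\gE(w_0)/\Lambda+Y$, where $Y\ge0$ and
\[
(\sE Y^k)^{1/k}\le C\sqrt k\,L_0\alpha_\rho\sqrt{1+L_1\Lambda/L_0}\qquad\text{for all }k\ge2.
\]
\end{lemma}

\paragraph{General nonconvex optimization.}
Balancing the two terms gives the following bound.

\begin{theorem}[Utility for nonconvex losses]\label{thm:upper}
Let $\M$ be complete and $\gE(w_0)\le\Delta$. With $\rho=\epsilon^2/(9\ell)$ and $\Lambda=(\Delta^2/(L_0L_1\alpha^2))^{1/3}$, Algorithm~\ref{alg:main} satisfies
\[
\sE\|\grad F(w^{\rm priv})\|^2\le C\Big((L_0L_1\Delta)^{2/3}\alpha^{4/3}+L_0^2\alpha^2\Big).
\]
\end{theorem}

When its number of iterations is tuned to $\Delta$, the bound of \cite[Theorem 5]{han} is $O(L_0\sqrt{L_1\Delta}\,\alpha)$. It is informative only when $L_0\alpha\lesssim\sqrt{L_1\Delta}$, because $\|\grad F(w_0)\|^2\le2L_1\Delta$ always holds. Throughout that range, Theorem~\ref{thm:upper} gains a factor of order $(L_0\alpha/\sqrt{L_1\Delta})^{1/3}$.

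\paragraph{Geodesic convexity and the Riemannian PL condition.}
Suppose that for some $D_\gW,\tau\ge0$, not both zero,
\begin{equation}\label{eq:dom}
\gE(w)\le D_\gW\|\grad F(w)\|+\tau\|\grad F(w)\|^2\qquad\text{for all }w\in\gW\subseteq\M.
\end{equation}
The case $D_\gW=0$ is the Polyak--\L{}ojasiewicz (PL) condition. Now let $\gW$ be a geodesic convex, totally normal set that contains a global minimizer. Geodesic convexity of $F$ gives \eqref{eq:dom} with $\tau=0$ and $D_\gW$ the diameter of $\gW$. Geodesic $\beta$-strong convexity gives it with $D_\gW=0$ and $\tau=1/(2\beta)$. We exploit \eqref{eq:dom} by restarting, as is done for Euclidean problems in \cite{menart}.

\begin{corollary}[Utility under gradient domination]\label{cor:restart}
Assume \eqref{eq:dom}, and put $G=C L_0\alpha\big(\sqrt{1+L_1D_\gW/L_0}+\tau L_1\alpha\big)$ for a sufficiently large $C$. There is an $(\epsilon,\delta)$-differentially private sequence of runs of Algorithm~\ref{alg:main} such that
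\[
\sE\big[\gE(w^{\rm priv})\mathbf 1_\gS\big]\le D_\gW G+\tau G^2,
\]
where $\gS$ is the event that all runs start and end in $\gW$.
\end{corollary}

The analysis in \cite{han} assumes that the iterates never leave $\gW$. Under that assumption the indicator equals one, and we obtain the first three entries of Table~\ref{tab:main}.

\section{A matching lower bound}\label{sec:lower}

We now state the main result. Proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for nonconvex losses]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L_0,L_1,\Delta>0$, and suppose that
\[
0<\delta\le n^{-2},\qquad d\ge C\ell,\qquad \alpha\le c\min\{1,L_1\Delta/L_0^2\}.
\]
Then there are a $d$-dimensional product $\M$ of hyperbolic planes and lines, a point $w_0\in\M$, and a $C^\infty$ loss that is $L_0$-Lipschitz and $L_1$-smooth, for which the following holds. For every $(\epsilon,\delta)$-differentially private algorithm there is a dataset of size $n$ with $\gE(w_0)\le\Delta$ on which, with probability at least $1/2$,
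\[
\|\grad F(w^{\rm priv})\|\ge c\min\Big\{(L_0L_1\Delta)^{1/3}\alpha^{2/3},\ \frac{L_0d}{n\epsilon},\ L_0\Big\}.
\]
The manifold depends only on $d$ and $L_1/L_0$.
\end{theorem}

\begin{remark}[The minimax rate]\label{rem:minimax}
The second term in the minimum is at least the first exactly when $d^2\ge n\epsilon\ell L_1\Delta/L_0^2$. Assume this along with the hypotheses of Theorem~\ref{thm:lower}. Then the term $L_0^2\alpha^2$ in Theorem~\ref{thm:upper} is dominated, and $\|\grad F\|\le L_0$ holds trivially. Hence the minimax value of $\sE\|\grad F(w^{\rm priv})\|^2$ is
\[
\Theta\Big(\min\Big\{L_0^2,\ \Big(\frac{\sqrt{L_0L_1\Delta\,d\log(1/\delta)}}{n\epsilon}\Big)^{4/3}\Big\}\Big),
\]
both on the manifold of Theorem~\ref{thm:lower} and in the worst case over complete $d$-dimensional manifolds.
\end{remark}

The proof has three ingredients. The first is a function on a hyperbolic plane with suboptimality $O(R)$, whose local minima encode $R$ private phases. With $m=\Theta(d)$ copies there are $mR$ phases, and estimating them privately takes about $\sqrt{mR\ell}/\epsilon$ informative samples. This alone proves nothing about stationarity, since the function also has saddle points that are easy to find. The other two ingredients hide those saddle points.

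\subsection{Encoding phases in a hyperbolic plane}

Let $\sT=\sR/2\pi\mathbb Z$. Let $\sH$ be a hyperbolic plane whose curvature is a suitable absolute constant, and put $\gX=\sH\times\sR$ with a base point $x_0$.

\begin{lemma}[Phase encoding]\label{lem:site}
For every integer $R\ge1$ there are a measurable map $\hat y:\gX\to\sT^R$ and smooth functions $\varphi_y,p_y,q_y$ on $\gX$, indexed by $y\in\sT^R$, with the following properties. Write $r_y(x)=\frac1R\sum_{k=1}^R\cos(\hat y_k(x)-y_k)$.
\begin{enumerate}[(a)]
\item We have $\varphi_y\ge-CR$, $\varphi_y(x_0)\le C$ and $|p_y|,|q_y|\le C$. The gradients and Hessians of all three functions are bounded by $C$.
\item There are weights $\omega_k(x)\ge0$, independent of $y$, with $\sum_k\omega_k(x)\le3$, such that replacing $y$ by $y+\xi$ changes $p_y(x)$, $q_y(x)$ and the three gradients at $x$ by at most $C(\sum_k\omega_k(x)\xi_k^2)^{1/2}$.
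\item For all $A,B\in\sR$, at every point of $\gX$,
\[
|q_y+A|+|p_y+B|\le C\Big(A^2+B^2+\|\grad(\varphi_y+Ap_y+Bq_y)\|+\mathbf 1\{r_y>1/2\}\Big).
\]
\end{enumerate}
\end{lemma}

Part (c) says that, unless the point is well correlated with $y$, the function $\varphi_y$ responds to small forces in the same way as the saddle $p_yq_y$.

\subsection{Hiding a fixed point}

Let $m$ be a multiple of four. We equip $\sR^m$ with the normalized inner product $\langle v,v'\rangle=\frac1m\sum_jv_jv_j'$. Norms, gradients and Hessians on $\sR^m$ refer to this inner product, and $\|v\|_\infty=\max_j|v_j|$.

\begin{lemma}[Hidden fixed point]\label{lem:fixed}
There are an integer $N\ge e^{m/32}$, a measurable map $\dec:\sR^m\to\{0,\ldots,N\}$ and smooth maps $\Psi_0,\Psi_{uu'}:\sR^m\to\sR^m$ with the following properties. For every permutation $\Pi$ of $\{0,\ldots,N\}$ and every $a\in[0,1]^{N+1}$, put
\[
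\Psi=\Psi^{\Pi,a}:=\Psi_0+\sum_{u:\,\Pi(u)\ne0}a_u\Psi_{u\Pi(u)}.
\]
\begin{enumerate}[(a)]
\item We have $\|\Psi(v)\|_\infty\le C$. For every $p\in\sR^m$, the function $v\mapsto\langle\Psi(v),p\rangle$ has gradient at most $C\|p\|$ in the norm $\|\cdot\|_\infty$, and Hessian at most $C\|p\|$ in operator norm.
\item For each $v$ there is a set $J_\Pi(v)$ of at most two indices, independent of $a$, such that
\[
\dec(v)\ne\Pi^{-1}(0)\quad\Longrightarrow\quad\|\Psi(v)-v\|\ge2c_1-C\sum_{u\in J_\Pi(v)}(1-a_u).
\]
Here $c_1>0$ is an absolute constant.
\end{enumerate}
\end{lemma}

In the hard dataset, each sample lists the edges $(u,\Pi(u))$ with a small fraction erased at random. The edge into $0$ is always missing. Exponentially many other edges are also missing from every sample, so the data do not identify $\Pi^{-1}(0)$.

\subsection{Hiding the saddle points}

Let $\M_0=\gX^m\times\sR$, with points $w=(x_1,\ldots,x_m,\theta)$ and metric $\frac1m\sum_jg_j+d\theta^2$, where $g_j$ is the metric of the $j$-th copy of $\gX$. Put $w_0=(x_0,\ldots,x_0,0)$. For $y=(y_1,\ldots,y_m)\in(\sT^R)^m$, define $p,q,r\in\sR^m$ by $p_j=p_{y_j}(x_j)$, $q_j=q_{y_j}(x_j)$ and $r_j=r_{y_j}(x_j)$.

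\begin{lemma}[Saddle points disclose a fixed point]\label{lem:hide}
There are absolute constants $\lambda,c_2,C_2>0$ and smooth functions $\Phi_{y,\Psi}$ on $\M_0$, affine in the map $\Psi$ of Lemma~\ref{lem:fixed}, with the following properties.
\begin{enumerate}[(a)]
\item The gradient and Hessian of $\Phi_{y,\Psi}$ are bounded by $C_2$, and $\Phi_{y,\Psi}(w_0)-\inf\Phi_{y,\Psi}\le C_2R$.
\item $\|\grad\Phi_{y+\xi,\Psi}(w)-\grad\Phi_{y,\Psi}(w)\|^2\le\frac Cm\sum_{j,k}\omega_k(x_j)\xi_{jk}^2$.
\item Put $v=q/\lambda^7$. If $\|r\|^2\le c_2$ and $\|\Psi(v)-v\|\ge c_1$, then $\|\grad\Phi_{y,\Psi}(w)\|\ge c_2$.
\end{enumerate}
\end{lemma}

An approximate stationary point must therefore correlate with $y$, locate a frequently erased edge, or reveal $\Pi^{-1}(0)$. The proof of Theorem~\ref{thm:lower} shows that a private algorithm is unlikely to do any of these.

\section{Applications}

\paragraph{Leading eigenvectors over the sphere.}
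Consider $f(w;z)=-(w^\top z)^2$ on the unit sphere, with $\|z\|_2\le1$, as in \cite{han}. Along a unit-speed geodesic this loss has the form $-b\cos^2(t-t_0)$ with $b\in[0,1]$. We may thus take $L_0=1$, $L_1=2$ and $\Delta=1$. Theorem~\ref{thm:upper} gives an expected squared gradient norm of $O(\alpha^{4/3})$ from any starting point, with no assumption on the eigengap.

\paragraph{Products of positive definite manifolds.}
With the affine-invariant metric, the manifold $\mathbb S_{++}^2$ of $2\times2$ positive definite matrices is the product of a hyperbolic plane and a line. Up to scaling of the metric, the manifold of Theorem~\ref{thm:lower} is therefore $(\mathbb S_{++}^2)^m\times\sR^{d-3m}$. This is the parameter space of a model with $m$ planar covariance matrices and some Euclidean parameters. Algorithm~\ref{alg:main} is minimax optimal on it in the range of Remark~\ref{rem:minimax}.

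\section{Concluding remarks}

The exponent in the nonconvex guarantee of \cite{han} can be raised from $1$ to $4/3$, and no private algorithm can raise it further on general manifolds. Our results leave two cases undecided. First, for fixed $L_0,L_1,\Delta$, the bounds do not match when $d\ll\sqrt{n\epsilon\ell}$. Second, the lower bound uses hyperbolic factors of curvature $-\Theta(dL_1^2/L_0^2)$ to store $R$ phases in two coordinates, so it does not determine the rate in the Euclidean space.

\begin{thebibliography}{99}\small
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
\bibitem{bassily} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{bernasconi} M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
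\bibitem{boumal} N. Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{bun} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{cai} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{chang} X. Chang, Y. Jiang, and Q. Hu. Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642, 2026.
\bibitem{criscitiello} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023.
\bibitem{storm} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.
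\bibitem{dsz} C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In \emph{STOC}, 2021.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{hamilton} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
\bibitem{hangao} A. Han and J. Gao. Riemannian stochastic recursive momentum method for non-convex optimization. In \emph{IJCAI}, 2021.
\bibitem{han} A. Han, B. Mishra, P. Jawanpuria, and J. Gao. Differentially private Riemannian optimization. \emph{Machine Learning}, 113(3):1133--1161, 2024. Theorem numbers refer to arXiv:2205.09494.
\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4):379--416, 1989.
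\bibitem{huang} Z. Huang, W. Huang, P. Jawanpuria, and B. Mishra. Federated learning on Riemannian manifolds with differential privacy. arXiv:2404.10029, 2024.
\bibitem{lowy} A. Lowy, J. Ullman, and S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. In \emph{ICML}, 2024.
\bibitem{menart} M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzm\'an. Differentially private non-convex optimization under the KL condition with optimal rates. In \emph{ALT}, 2024.
\bibitem{murata} T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. In \emph{ICML}, 2023.
\bibitem{pautrel} T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, and A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.
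\bibitem{rubinstein} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem{steinke} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem{tran} H. Tran and A. Cutkosky. Momentum aggregation for private non-convex ERM. In \emph{NeurIPS}, 2022.
\bibitem{utpala} S. Utpala, A. Han, P. Jawanpuria, and B. Mishra. Improved differentially private Riemannian optimization: Fast sampling and variance reduction. \emph{TMLR}, 2023.
\bibitem{wang} D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}

We write $\|Y\|_{L^k}=(\sE|Y|^k)^{1/k}$.

\begin{proof}[Proof of Lemma~\ref{lem:run}]
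Let $e_t=v_t-\grad F(w_t)$. In the transported frame, $e_0=\xi_0$ and $e_t=(1-a)e_{t-1}+\xi_t$ with independent Gaussian $\xi_t$. Since $(1-a)^2+a(2-a)=1$, every $e_t$ has law $\gN(0,\sigma^2I_d)$. Hence $(\sE\|e_t\|^k)^{1/k}\le\sigma\sqrt{kd}$ for $k\ge2$. Also, $v_t\ne0$ almost surely.

Define $w_T$ by one more update. By \eqref{eq:smooth},
\[
F(w_{t+1})\le F(w_t)-\eta\|v_t\|+\eta\|e_t\|+L_1\eta^2/2.
\]
Summing over $t<T$ gives
\[
\frac1T\sum_t\|v_t\|\le\frac{\gE(w_0)}\Lambda+\frac1T\sum_t\|e_t\|+\frac{aL_0}2.
\]
At least $T/2$ indices satisfy $\|v_t\|\ge\|v_{\hat t}\|$, so $\|v_{\hat t}\|\le\frac2T\sum_t\|v_t\|$. The claimed inequality therefore holds with
\[
Y=\frac2T\sum_t\|e_t\|+\|e_{\hat t}\|+aL_0.
\]
Given the trajectory, each index is selected with probability at most $2/T$. Thus $\sE\|e_{\hat t}\|^k\le2(\sigma\sqrt{kd})^k$, and $\|Y\|_{L^k}\le4\sigma\sqrt{kd}+aL_0$. Substituting $\sigma$ and using $a\le\alpha_\rho$ completes the proof.
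\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\alpha_\rho=3\alpha$. Lemma~\ref{lem:run} with $k=2$ bounds the expected squared gradient norm by $C(\Delta^2/\Lambda^2+L_0L_1\Lambda\alpha^2+L_0^2\alpha^2)$. For the stated $\Lambda$, each of the first two terms equals $(L_0L_1\Delta)^{2/3}\alpha^{4/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
Let $C_*$ be the constant in the definition of $G$, and let $J\ge0$ be the least integer with $4^JG\ge L_0$. Set $u_J=w_0$. For $j=J-1,\ldots,0$, obtain $u_j$ by running Algorithm~\ref{alg:main} from $u_{j+1}$ with
\[
\rho_j=2^{-j-1}\epsilon^2/(9\ell),\qquad\Lambda_j=64(D_\gW+\tau4^jG).
\]
Return $u_0$. Privacy follows by composition.

Put $Z_j=\|\grad F(u_j)\|\mathbf 1_\gS$. We show by downward induction that $\|Z_j\|_{L^{2^{j+1}}}\le4^jG$. This is clear for $j=J$. Let $j<J$ and $k=2^{j+1}$. By \eqref{eq:dom} and the induction hypothesis,
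\[
\|\gE(u_{j+1})\mathbf 1_\gS\|_{L^k}\le D_\gW\|Z_{j+1}\|_{L^{2k}}+\tau\|Z_{j+1}\|_{L^{2k}}^2\le4^jG\Lambda_j/4.
\]
Apply Lemma~\ref{lem:run} conditionally on $u_{j+1}$. Its error term satisfies
\[
\|Y\|_{L^k}\le C4^jL_0\alpha\Big(\sqrt{1+L_1D_\gW/L_0}+\sqrt{\tau L_1G/L_0}\Big)\le C4^jG\big(C_*^{-1}+C_*^{-1/2}\big).
\]
This is at most $4^jG/2$ when $C_*$ is large, which closes the induction. The case $j=0$ and \eqref{eq:dom} give the result.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Put $\psi(t)=1-\chi(t-1)$, so that $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. All constants implied by $O(\cdot)$ are absolute.

\begin{proof}[Proof of Lemma~\ref{lem:site}]
\emph{Construction.} Let $\sH=\sR^2$ with metric $dt^2+K^{2t}ds^2$, which has curvature $-(\log K)^2$. The constant $K\ge2$ is chosen below in terms of $\chi$ alone. The fields $X_1=\partial_t$ and $X_2=K^{-t}\partial_s$ form an orthonormal frame with constant connection coefficients. On the strip $0\le t<4R$, set $\hat y_k=K^ks\bmod2\pi$ and
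\[
E_y=\sum_{k=1}^R\chi(t-k)\big(1-\cos(K^ks-y_k)\big),\qquad
U_y=-t+8E_y+\chi(t/R-2)(4R-8E_y).
\]
Extend $U_y$ and $\hat y$ to $\sH$ by invariance under the isometry $(t,s)\mapsto(t+4R,K^{-4R}s)$, which preserves the frame. On the strip, $U_y=-t$ for $t\le1$ and $U_y=4R-t$ for $t\ge3R$. The extension of $U_y$ is therefore smooth, and it suffices to work on the strip. Clearly $|U_y|\le CR$.

Let $\omega_k=1/R+K^{k-t}\mathbf 1\{k\le t\}$, so that $\sum_k\omega_k\le3$. Apply a product of between one and four of the fields $X_1,X_2$ to the $k$-th term
\[
\big(1-\chi(t/R-2)\big)\chi(t-k)\big(1-\cos(K^ks-y_k)\big).
\]
The result vanishes for $t\le k$. For $t>k$, each $X_2$ contributes a factor $K^{k-t}$, a derivative of the first cutoff contributes $O(1/R)$, and derivatives of $\chi(t-k)$ are supported where $K^{k-t}\ge1/K$. Hence the result and its derivative in $y_k$ are $O(\omega_k)$. The remaining part $-t+4R\chi(t/R-2)$ of $U_y$ has bounded derivatives. So the frame derivatives of $U_y$ of orders one to four are bounded by $C$, and they change by at most $C\sum_k\omega_k|\xi_k|$ when $y$ is replaced by $y+\xi$.

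\emph{Uncorrelated critical points are saddles.} We claim that there is $c_0>0$ such that
\begin{equation}\label{eq:saddle}
r_y\le1/2\ \text{ and }\ \|\grad U_y\|\le K^{-2}\quad\Longrightarrow\quad X_2X_2U_y\le-c_0.
\end{equation}
Assume the left side. For $t\ge2R$ we would have $E_y=R(1-r_y)\ge R/2$, and so
\[
X_1U_y=-1+\chi'(t/R-2)(4-8E_y/R)\le-1.
\]
Therefore $t<2R$, where $U_y=-t+8E_y$. Let $k=\lfloor t\rfloor$. Unless $1\le k\le R$ we have $X_1U_y=-1$, so $k$ lies in this range. With $\vartheta=K^ks-y_k$,
\[
X_1U_y=-1+8\chi'(t-k)(1-\cos\vartheta).
\]
It follows that $\chi'(t-k)(1-\cos\vartheta)\ge1/16$. The set $\{\chi'\ge1/32\}$ is a compact subset of $(0,1)$. Thus $\chi(t-k)\ge b_0$ and $1-\cos\vartheta\ge b_0$ for some $b_0>0$ that depends only on $\chi$. Summing the lower frequencies as geometric series gives
\[
X_2U_y=8K^{k-t}\big(\chi(t-k)\sin\vartheta+e_1\big),\qquad
X_2X_2U_y=8K^{2(k-t)}\big(\chi(t-k)\cos\vartheta+e_2\big),
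\]
where $|e_1|,|e_2|\le1/(K-1)$. The first identity yields $|\sin\vartheta|\le3/(b_0K)$. For large $K$, this and $1-\cos\vartheta\ge b_0$ force $\cos\vartheta\le-1/2$. Taking also $1/(K-1)\le b_0/4$, the second identity proves \eqref{eq:saddle} with $c_0=2b_0K^{-2}$.

\emph{The three functions.} Fix a smooth bounded function $g$ with bounded derivatives such that $g(\kappa)=\kappa^{-1/2}$ for $\kappa\ge c_0$. Let $h$ be the coordinate on the second factor of $\gX$, and put $\bar h=h/\sqrt{1+h^2}$. Define
\[
V_y=-g(-X_2X_2U_y)\,X_2U_y,\qquad\varphi_y=U_y+\sqrt{1+h^2},\qquad p_y=\bar h+V_y,\qquad q_y=\frac{\bar h-V_y}2,
\]
and take $x_0=(0,0,0)$. Parts (a) and (b) follow from the derivative bounds above and the Cauchy--Schwarz inequality.

For (c), write $b=|A|+|B|$ and $e=\|\grad(\varphi_y+Ap_y+Bq_y)\|$. The left side of (c) is at most $C+b$. The claim is therefore immediate if $r_y>1/2$, or if $b$ or $e$ exceeds a small absolute constant. In the remaining case $\|\grad U_y\|\le e+Cb\le K^{-2}$, so $\kappa:=-X_2X_2U_y\ge c_0$ by \eqref{eq:saddle}. Consequently
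\[
X_2U_y=-\sqrt\kappa\,V_y,\qquad X_2V_y=\sqrt\kappa+O(|X_2U_y|)=\sqrt\kappa+O(b+e).
\]
The components of $\grad(\varphi_y+Ap_y+Bq_y)$ along $X_2$ and $\partial_h$ satisfy
\[
|X_2U_y+(A-B/2)X_2V_y|\le e,\qquad|\bar h+(A+B/2)(1-\bar h^2)^{3/2}|\le e.
\]
The first inequality gives $V_y=A-B/2+O(b^2+e)$. The second gives $|\bar h|\le b+e$, and then $\bar h=-A-B/2+O(b^2+e)$. Adding and subtracting these relations proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
\emph{Construction.} Split the coordinates into four blocks of size $m/4$. For $i=1,2$, let $\be_i$ equal $2$ on block $i$ and $0$ elsewhere. These two vectors are orthonormal. Write $[\bc,\bc']$ for the vector with blocks $(0,0,\bc,\bc')$, and $v^\perp$ for the projection of $v$ onto the last two blocks.

By greedy selection and Hoeffding's inequality, there are $N\ge e^{m/32}$ words $\bc_1,\ldots,\bc_N\in\{\pm2\}^{m/4}$ that pairwise differ in at least $m/16$ coordinates. Put $\bc_0=0$. When placed in one block, the nonzero words have norm $1$, and any two of the $N+1$ words are at distance at least $1$. Define
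\begin{align*}
\gamma_{uu'}(\vartheta)&=(\cos\vartheta-1)\be_1+\sin\vartheta\,\be_2+\big[\bc_u+\chi(\vartheta)(\bc_{u'}-\bc_u),\ \bc_u+\chi(\vartheta-1)(\bc_{u'}-\bc_u)\big],\\
\bt(\vartheta)&=-\sin\vartheta\,\be_1+\cos\vartheta\,\be_2,\\
\varpi(\vartheta)&=\chi(2\vartheta+2)-\chi(2\vartheta+2-4\pi).
\end{align*}
The weight $\varpi$ is supported on $[-1,2\pi-\frac12]$ and equals $1$ on $[-\frac12,2\pi-1]$. On $[-1,-\frac12]$ it satisfies $\varpi(\vartheta)+\varpi(\vartheta+2\pi)=1$.

Let $\zeta(v)=1+\langle v,\be_1\rangle+\mathrm i\langle v,\be_2\rangle\in\mathbb C$. Writing $\varrho=\|v-\gamma_{uu'}(\vartheta)\|$, set
\begin{align*}
P_{uu'}(v)&=\sum_{\vartheta\in\arg\zeta(v)}\varpi(\vartheta)\Big(\psi(10\varrho)\gamma_{uu'}(\vartheta)+5\psi(20\varrho)\bt(\vartheta)\Big),\\
P_0(v)&=-3\kappa(v)\,\bt(\arg\zeta(v)),\qquad\kappa(v)=\big(1-\psi(\tfrac52\|v^\perp\|)\big)\big(1-\psi(\tfrac52|\zeta(v)|)\big).
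\end{align*}
The sum runs over all real values of the argument. A summand vanishes unless $\varrho<1/5$, which implies $|\zeta|>4/5$. The cutoff $\kappa$ is $0$ if $\|v^\perp\|$ or $|\zeta|$ is at most $2/5$, and is $1$ if both are at least $4/5$. Both maps are thus smooth when extended by zero across $\zeta=0$.

Let $\dec_0(v)$ be the least index $u$ minimizing $\|v^\perp-[\bc_u,\bc_u]\|$. Let $\sat$ act on each coordinate by a fixed smooth, bounded, $1$-Lipschitz function that has bounded second derivative and is the identity on $[-20,20]$. Finally, set
\[
\Psi_0=P_0\circ\sat,\qquad\Psi_{uu'}=P_{uu'}\circ\sat,\qquad\dec=\dec_0\circ\sat.
\]

\emph{Separation.} Fix $\Pi$ and let $u^*=\Pi^{-1}(0)$. The \emph{edges} are the pairs $(u,\Pi(u))$ with $u\ne u^*$. Put $P^a=P_0+\sum_{u\ne u^*}a_uP_{u\Pi(u)}$. The fourth block of $\gamma_{uu'}(\vartheta)$ is $\bc_u$ for $\vartheta\le1$, and its third block is $\bc_{u'}$ for $\vartheta\ge1$. Distinct edges have distinct tails and distinct heads, so their curves are at distance at least $1$ at equal values of $\vartheta$.

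If both $\vartheta$ and $\vartheta+2\pi$ lie in the support of $\varpi$, then $\vartheta\in[-1,-\frac12]$. At $\vartheta$ a curve has last blocks $[\bc_u,\bc_u]$ with $u$ its tail, and at $\vartheta+2\pi$ the same holds with $u$ its head. Two such points coincide or are at distance at least $1$. Hence, for any $v$, at most two pairs (edge, $\vartheta$) have $\varrho\le1/5$ with $\vartheta\in\arg\zeta(v)$ in the support of $\varpi$. They share the same point $\gamma$, and their weights sum to at most $1$.

\emph{Part (a).} By separation, $\|P^a(v)\|_\infty\le4+10+6=20$. Consider $v$ in the range of $\sat$. Near $v$, the function $\langle P^a(\cdot),p\rangle$ is a sum of $O(1)$ terms $G(\cdot)\langle\mathbf b,p\rangle$ with $\|\mathbf b\|_\infty\le C$. Expanding $\varrho^2$ shows that each $G$ is a smooth function, with bounded first and second derivatives, of $\|v\|^2$, $\|v^\perp\|^2$ and $O(1)$ linear forms $\langle v,\mathbf b'\rangle$ with $\|\mathbf b'\|_\infty\le C$. These scalar functions have gradients $2v$, $2v^\perp$ and $\mathbf b'$, which are bounded in $\|\cdot\|_\infty$, and they have bounded Hessians. The chain rule gives the stated bounds for $P^a$.

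Composition with $\sat$ multiplies these derivatives by bounded diagonal matrices. It also adds to the Hessian a diagonal matrix whose $j$-th entry is $\sat''(v_j)$ times the $j$-th coordinate of the gradient. That entry is $O(\|p\|)$, so (a) follows.

\emph{Part (b).} We first treat $P=P^{\mathbf 1}$. Assume $\dec_0(v)\ne u^*$ and put $W=P(v)-v$. We show that $\|W\|\ge c$. Call a pair (edge, $\vartheta$) with $\vartheta\in\arg\zeta(v)$ \emph{active} if $\varpi(\vartheta)>0$ and $\varrho<1/5$.

Suppose that no pair is active. Then $W^\perp=-v^\perp$, so we may assume $\|v^\perp\|\le2/5$. In that case $W=-v$ and $\dec_0(v)=0$, so $0$ has an outgoing edge. If $\|v\|$ were below a small constant, the principal argument $\vartheta$ and the point $\gamma_{0\Pi(0)}(\vartheta)$ would both be $O(\|v\|)$, making that edge active. Thus $\|W\|\ge c$.

Now suppose that there are active pairs, with common point $\gamma$ and total weight $\Omega$. Call $\gamma$ \emph{initial} if it comes from the edge leaving $0$ with $|\vartheta|<1$. If the angle lies in $(-1,-\frac12)$ modulo $2\pi$, then $\gamma^\perp=[\bc_u,\bc_u]$ for $u=\dec_0(v)$. This $u$ has an outgoing edge, and it has an incoming edge unless $u=0$. We obtain three facts:
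\begin{enumerate}[(i)]
\item $\Omega=1$, unless $\gamma$ is initial and $\vartheta\in(-1,-\frac12)$.
\item If $\gamma$ is not initial, then $\|\gamma^\perp\|\ge1$, and so $\kappa(v)=1$.
\item If $\gamma$ is initial, then $\|\gamma\|\le C|\sin\vartheta|$. If also $\vartheta\le0$, then $\gamma^\perp=0$, and so $\kappa(v)=0$.
\end{enumerate}
Put $b=1-\Omega\psi(10\varrho)\in[0,1]$ and $\bt=\bt(\vartheta)$. Since $\langle v,\bt\rangle=\langle\gamma,\bt\rangle=\sin\vartheta$, we have
\begin{equation}\label{eq:W}
W=(\gamma-v)-b\gamma+\big(5\Omega\psi(20\varrho)-3\kappa\big)\bt,\qquad
\langle W,\bt\rangle=-b\sin\vartheta+5\Omega\psi(20\varrho)-3\kappa.
\end{equation}

We claim that $b\|\gamma\|\le C\|W\|$, and may assume $b>0$. If $\gamma$ is initial and $\vartheta\le0$, then \eqref{eq:W} and (iii) give $\|W\|\ge b|\sin\vartheta|$. In all other cases $\Omega=1$, so $b>0$ implies $\varrho>1/10$ and $\psi(20\varrho)=0$. Then \eqref{eq:W} gives $\|W\|\ge b\sin\vartheta$ if $\gamma$ is initial, and $\|W\|\ge2$ if it is not. Together with (iii) and $\|\gamma\|\le C$, this proves the claim.

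Projecting the first identity in \eqref{eq:W} onto the orthogonal complement of $\bt$ now yields $\varrho\le\|W\|+b\|\gamma\|\le C\|W\|$. This settles the case $\varrho\ge1/20$. If $\varrho<1/20$, both cutoffs equal $1$. Then $\langle W,\bt\rangle\ge2$ when $\Omega=1$. When $\Omega<1$, (i) and (iii) give $\langle W,\bt\rangle=(1-\Omega)|\sin\vartheta|+5\Omega\ge\sin\frac12$. In every case $\|P(v)-v\|\ge2c_1$ for an absolute $c_1>0$.

Finally, let $J_\Pi(v)$ be the set of tails of the edges active at $\bar v=\sat(v)$. Then $\|P^a(\bar v)-P(\bar v)\|\le C\sum_{u\in J_\Pi(v)}(1-a_u)$. The map $\sat$ is $1$-Lipschitz and fixes $P^a(\bar v)=\Psi(v)$, so $\|\Psi(v)-v\|\ge\|P^a(\bar v)-\bar v\|$. Applying the previous bound at $\bar v$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $C_0\ge1$ be a constant for which Lemma~\ref{lem:site} holds, and put $\mu=1/(2C_0)$. We choose $\lambda$ small, and then $c_2$ small in terms of $\lambda$.

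Let $S:\sR\to[0,1]$ be smooth and $2\pi$-periodic. Within $[0,2\pi]$, let it vanish outside $[\pi/6,5\pi/6]$ and equal $1$ on $[\pi/3,2\pi/3]$. Let $Q$ be the smooth $2\pi$-periodic function given on $[0,2\pi]$ by
\[
Q(\theta)=-\theta+2\pi\chi\Big(\frac{\theta-\pi/2+\lambda^4}{2\lambda^4}\Big).
\]
Then $Q'=-1$ outside the window $|\theta-\pi/2|\le\lambda^4$, and $Q'\le C\lambda^{-4}$ inside it. Define
\begin{gather*}
H(\theta,p,q)=\frac\mu2\cos\theta\,\|p\|^2-\lambda^7S(\theta)\langle\Psi(q/\lambda^7),p\rangle+\lambda^{13}Q(\theta),\\
\Phi_{y,\Psi}(w)=\frac1m\sum_{j=1}^m\varphi_{y_j}(x_j)+H(\theta,p,q).
\end{gather*}
This is affine in $\Psi$. The gradients of $H$ in $p$ and in $q$ are
\[
A=\mu\cos\theta\,p-\lambda^7S(\theta)\Psi(v),\qquad B=-S(\theta)\nabla_v\langle\Psi(v),p\rangle.
\]
Because the metrics on $\gX^m$ and $\sR^m$ have the same normalization, the component of $\grad\Phi_{y,\Psi}$ in the $j$-th factor is
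\[
G_j=\grad\varphi_{y_j}+A_j\grad p_{y_j}+B_j\grad q_{y_j},
\]
and $\|\grad\Phi_{y,\Psi}\|^2=\frac1m\sum_j\|G_j\|^2+(\partial_\theta H)^2$.

\emph{Parts (a) and (b).} On the convex set $\|p\|_\infty\le C_0$, Lemma~\ref{lem:fixed}(a) bounds $H$, $\partial_\theta H$, $\|A\|_\infty$, $\|B\|_\infty$ and the Hessian of $H$ by constants depending only on $\lambda$. The map $w\mapsto(\theta,p,q)$ has bounded differential. The Hessian of $\Phi_{y,\Psi}$ is the pullback of the Hessian of $H$, plus a block diagonal form with blocks $\mathrm{Hess}\,\varphi_{y_j}+A_j\mathrm{Hess}\,p_{y_j}+B_j\mathrm{Hess}\,q_{y_j}$. Lemma~\ref{lem:site}(a) now gives (a). The same bounds show that $A$, $B$ and $\partial_\theta H$ are Lipschitz in $(p,q)$. So (b) follows from the formula for $G_j$ and Lemma~\ref{lem:site}(b).

\emph{Part (c).} In this part, constants $C$ do not depend on $\lambda$. Suppose that the hypotheses hold and $\|\grad\Phi_{y,\Psi}(w)\|<c_2$. Since $\mathbf 1\{r_j>1/2\}\le2|r_j|$, Lemma~\ref{lem:site}(c) gives
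\begin{equation}\label{eq:response}
|q_j+A_j|+|p_j+B_j|\le C_0(A_j^2+B_j^2)+e_j,\qquad e_j=C_0(\|G_j\|+2|r_j|).
\end{equation}
We have $\|e\|\le C_0(c_2+2\sqrt{c_2})$. Choose $c_2\le\lambda^{13}/2$ so small that $\|e\|\le\lambda^8$. We obtain a contradiction by showing that
\[
\partial_\theta H=-\frac\mu2\sin\theta\,\|p\|^2-\lambda^7S'(\theta)\langle\Psi(v),p\rangle+\lambda^{13}Q'(\theta)
\]
is at most $-\lambda^{13}/2$. By periodicity there are three cases.

If $\theta\in[\pi,2\pi]$, then $S=S'=0$, $B=0$ and $|A_j|\le\mu|p_j|$. As $|p_j|\le C_0$, \eqref{eq:response} gives $|p_j|\le|p_j|/4+e_j$. Hence $\|p\|\le2\lambda^8$ and $\partial_\theta H\le\lambda^{16}-\lambda^{13}$.

If $\theta\in[0,\pi]$ lies outside the window, the first term of $\partial_\theta H$ is nonpositive. Wherever $S'\ne0$ we have $\sin\theta\ge1/2$, so there the first two terms sum to at most $-\frac\mu4\|p\|^2+C\lambda^7\|p\|\le C\lambda^{14}$. Hence $\partial_\theta H\le C\lambda^{14}-\lambda^{13}$.

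If $\theta$ lies in the window, then $S=1$, $S'=0$ and $|\cos\theta|\le\lambda^4$. Suppose that $\|p\|\le\lambda^4$. Then $\|A\|_\infty,\|B\|_\infty\le C\lambda^4$, and \eqref{eq:response} gives $\|q+A\|\le C\lambda^8$. Also $\|A+\lambda^7\Psi(v)\|\le\lambda^8$. Dividing by $\lambda^7$ gives $\|v-\Psi(v)\|\le C\lambda<c_1$, contrary to the hypothesis. Thus $\|p\|>\lambda^4$, and $\partial_\theta H\le-\frac\mu4\lambda^8+C\lambda^9$.

For small $\lambda$, all three bounds are at most $-\lambda^{13}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use absolute constants chosen in the following order: a small $\nu\in(0,1)$, a small $c_3\le1$, and then large $C_3$ and $R_0$. The constants of the theorem are chosen last. Since $n\ge1/\alpha$, the hypotheses allow us to assume that $n$, $d$ and $\ell\ge2\log n$ are as large as needed.

\emph{Parameters.} Let $m=4\lfloor(d-1)/12\rfloor$, so that $d/4\le m$ and $3m+1\le d$. Set
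\[
R=\Big\lfloor\min\Big\{\Big(\frac{L_1\Delta}{L_0^2\alpha}\Big)^{2/3},\ \frac m{C_3\ell},\ \frac1{\alpha^2}\Big\}\Big\rfloor,\qquad
I=\Big\lfloor c_3\sqrt{\frac{mR}\ell}\Big\rfloor,\qquad b=\Big\lfloor\frac\ell{4\epsilon}\Big\rfloor,\qquad n_0=Ib.
\]
The hypotheses give $R\ge R_0$. Since $m\ge C_3R\ell$, taking $C_3\ge c_3^{-2}$ gives $I\ge R$. Moreover,
\begin{equation}\label{eq:n0}
c\,n\alpha\sqrt R\le n_0\le\sqrt{mR\ell}/\epsilon\le n\alpha\sqrt R\le n.
\end{equation}

\emph{The loss.} Let $\M$ be $\M_0\times\sR^{d-3m-1}$ with all lengths multiplied by $L_0/L_1$. The loss does not depend on the added factor. There is a null sample, whose loss is zero. Every other sample consists of some $y'\in(\sT^R)^m$ and an edge list $\{(u,\Pi(u)):\Pi(u)\ne0,\ a_u=1\}$, for some permutation $\Pi$ and some $a\in\{0,1\}^{N+1}$. The list determines $\Psi=\Psi^{\Pi,a}$, and the loss of the sample is
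\[
\frac{L_0^2}{C_2L_1}\Phi_{y',\Psi}.
\]
By Lemma~\ref{lem:hide}(a), this loss is $L_0$-Lipschitz and $L_1$-smooth on $\M$. A dataset with $n_0$ non-null samples satisfies
\[
\gE(w_0)\le\frac{n_0}n\cdot\frac{L_0^2R}{L_1}\le\frac{L_0^2\alpha R^{3/2}}{L_1}\le\Delta.
\]

\emph{A random dataset.} Draw $y$ and $\Pi$ uniformly at random. All draws in this paragraph are independent. Partition the first $n_0$ positions in two ways.
\begin{itemize}
\item The first partition has $I$ groups of size $b$. Samples in group $i$ receive $y'=y+\nu\xi^i$, where $\xi^i$ is a standard Gaussian array in $\sR^{m\times R}$.
\item The second has $I'$ groups of size $\lfloor1/\epsilon\rfloor$, the last possibly smaller. Samples in group $i$ receive the edge list of $(\Pi,a^i)$, where each $a^i_u$ equals $0$ with probability $\nu$ and $1$ otherwise.
\end{itemize}
The other samples are null. By \eqref{eq:n0}, $I'\le2\epsilon n_0+1\le3m/\sqrt{C_3}$.

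Let $\bar a$ and $\bar\Phi$ be the averages of the vectors $a^i$ and the functions $\Phi_{y',\Psi}$ over the $n_0$ non-null samples. Put $\bar\Psi=\Psi^{\Pi,\bar a}$. Let $w\in\M_0$ be the first component of the algorithm's output. The vectors $r$ and $v$ of Lemma~\ref{lem:hide} are evaluated at $(w,y)$. In Steps 1--4, gradients are taken in $\M_0$. Each step establishes an event of probability at least $0.9$.

\emph{Step 1: $\|\grad\bar\Phi(w)-\grad\Phi_{y,\bar\Psi}(w)\|\le c_2/2$.}
Put $S_{jk}=\frac1I\sum_i(\xi^i_{jk})^2$. The affine dependence on $\Psi$, Jensen's inequality and Lemma~\ref{lem:hide}(b) give, at every point,
\[
\|\grad\bar\Phi-\grad\Phi_{y,\bar\Psi}\|^2\le\frac{C\nu^2}m\sum_j\max_kS_{jk}.
\]
Each $S_{jk}$ has mean $1$ and variance $2/I$, so $\sE\max_kS_{jk}\le1+\sqrt{2R/I}\le3$. For small $\nu$, Markov's inequality gives the claim.

\emph{Step 2: $\dec(v)\ne u^*:=\Pi^{-1}(0)$.}
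Let $\mathcal I$ be the set of indices that are not the tail of an edge in any sample. It consists of $u^*$ and those $u\ne u^*$ with $a^i_u=0$ for all $i$. Thus $|\mathcal I|-1$ is binomial with parameters $N$ and $\nu^{I'}$.

Condition on the edge lists. All permutations that extend the listed edges have the same likelihood, because exactly $|\mathcal I|-1$ further edges must have been erased in every group. Hence $u^*$ is uniform on $\mathcal I$. It remains so given $y$, the $\xi^i$ and the output, since these are independent of $\Pi$ given the lists. Therefore
\[
\sP(\dec(v)=u^*)\le\sE\frac1{|\mathcal I|}\le\frac1{(N+1)\nu^{I'}}\le\exp\Big(-\frac m{32}+\frac{3m\log(1/\nu)}{\sqrt{C_3}}\Big)\le0.1
\]
for large $C_3$ and $m$.

\emph{Step 3: the term subtracted in Lemma~\ref{lem:fixed}(b), with $a=\bar a$, is at most $c_1$.}
Fix a group $i$ of the second partition. Rerun the algorithm with $a^i$ replaced by an independent copy, and let $v'$ be the resulting value of $v$. The set $J_\Pi(v')$ is independent of $a^i$, so it contains an index with $a^i_u=0$ with probability at most $2\nu$.

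Condition on all the variables that define the two datasets. They differ in at most $\min\{n,1/\epsilon\}$ samples. Applying \eqref{eq:group} and averaging gives
\[
\sP\big(a^i_u=0\text{ for some }u\in J_\Pi(v)\big)\le2e\nu+en\delta.
\]
Since $|J_\Pi(v)|\le2$ and $\bar a$ is a fixed convex combination of the $a^i$,
\[
\sE\sum_{u\in J_\Pi(v)}(1-\bar a_u)\le4e\nu+2e/n.
\]
For small $\nu$ and large $n$, Markov's inequality gives the claim.

\emph{Step 4: $\|r\|^2\le c_2$.}
Define
\[
\phi_{jk}(w,y)=r_j\sin(\hat y_k(x_j)-y_{jk})\in[-1,1],\qquad Z_i=\sum_{j,k}\phi_{jk}(w,y)\,\xi^i_{jk}.
\]
With $w$ held fixed,
\begin{equation}\label{eq:div}
\sum_k\frac{\partial\phi_{jk}}{\partial y_{jk}}=\frac1R\sum_k\sin^2(\hat y_k(x_j)-y_{jk})-Rr_j^2\le1-Rr_j^2.
\end{equation}
Adding $h$ to $y_{jk}$ and subtracting $h/\nu$ from every $\xi^i_{jk}$ leaves the dataset unchanged and preserves the uniform law of $y$. Writing $\mathbf 1_{jk}$ for the unit array, this change of variables gives
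\[
\sE\,\phi_{jk}(w,y+h\mathbf 1_{jk})=\sE\Big[\phi_{jk}(w,y)\exp\Big(-\frac h\nu\sum_i\xi^i_{jk}-\frac{Ih^2}{2\nu^2}\Big)\Big].
\]
Differentiate at $h=0$, sum over $j$ and $k$, and use \eqref{eq:div}. We obtain
\begin{equation}\label{eq:score}
\sE\|r\|^2\le\frac1R+\frac1{\nu mR}\sum_{i=1}^I\sE Z_i.
\end{equation}

To bound $\sE Z_i$, rerun the algorithm with $\xi^i$ replaced by an independent copy, and let $w'$ be the output. Given $(w',y)$, the sum $\sum_{j,k}\phi_{jk}(w',y)\xi^i_{jk}$ is a centered Gaussian of variance at most $mR$. The two datasets differ in at most $b$ samples, and $b\epsilon\le\ell/4$. As in Step 3, \eqref{eq:group} gives
\[
\sP(Z_i>t)\le\min\big\{1,e^{\ell/4-t^2/(2mR)}\big\}+b\delta^{3/4}\qquad\text{for }t\ge0.
\]
We integrate this over $0\le t\le mR$. For the remaining tail, note that $Z_i\le\sum_{j,k}|\xi^i_{jk}|$. This sum has mean and variance at most $mR$, so $\sE(Z_i-mR)_+\le\sqrt{mR}$. Altogether,
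\[
\sE Z_i\le C\sqrt{mR\ell}+mRb\,\delta^{3/4}.
\]
Since $Ib\,\delta^{3/4}\le n^{-1/2}$, inequality \eqref{eq:score} becomes
\[
\sE\|r\|^2\le\frac1{R_0}+\frac{Cc_3+n^{-1/2}}\nu.
\]
This is at most $c_2/10$ for small $c_3$ and large $R_0$ and $n$. Markov's inequality gives the claim.

\emph{Conclusion.} All four events hold with probability at least $0.6$. Steps 2 and 3 and Lemma~\ref{lem:fixed}(b) then give $\|\bar\Psi(v)-v\|\ge c_1$. Step 4 and Lemma~\ref{lem:hide}(c) give $\|\grad\Phi_{y,\bar\Psi}(w)\|\ge c_2$, and Step 1 gives $\|\grad\bar\Phi(w)\|\ge c_2/2$. Returning to the metric of $\M$ and using \eqref{eq:n0},
\[
\|\grad F(w^{\rm priv})\|\ge\frac{n_0}n\cdot\frac{L_0c_2}{2C_2}\ge cL_0\alpha\sqrt R\ge c\min\Big\{(L_0L_1\Delta)^{1/3}\alpha^{2/3},\ \frac{L_0d}{n\epsilon},\ L_0\Big\}.
\]
The probability is over both the dataset and the algorithm. Hence the same bound holds with probability at least $1/2$ for some fixed dataset.
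\end{proof}

\end{document}
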